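# Optimal Distance Estimation From Very Sparse Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Very sparse random projections use a matrix in which only a fraction $1/s$ of the entries are nonzero. When a few coordinates dominate the data, the usual estimator of a squared distance needs about $s/\epsilon^2$ projections to reach relative error $\epsilon$. We ask how much of this loss is caused by the sparse matrix, and how much by the estimator.

We show that for arbitrary data, the best estimator based on the projected data and the marginal norms needs

$$k\asymp\left(\frac{s}{\epsilon}+\frac{s^{2/3}}{(\log s)^{1/3}\,\epsilon^2}\right)\log\frac1\delta$$

projections at confidence $1-\delta$, provided that $1/\epsilon$ is at most polynomial in $s$. More generally, we determine the optimal order under any bound on the fourth moment of the data. The usual variance formula has the optimal order up to a threshold, beyond which heavier tails cost nothing more. The gain comes from the fact that the number of coordinates above any given level is an integer.

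**Keywords:** Random Projections, Heavy Tails, Minimax Estimation, Deconvolution

## 1. Introduction

Let $u_1,u_2\in\mathbb R^D$ be two data points, with margins $m_1=\|u_1\|^2$ and $m_2=\|u_2\|^2$. Write $u=u_1-u_2$ and $d=\|u\|^2$. We would like to estimate $d$ from the projected data $v_1=\mathbf R^{\mathrm T}u_1/\sqrt k$ and $v_2=\mathbf R^{\mathrm T}u_2/\sqrt k$, where $\mathbf R\in\mathbb R^{D\times k}$ has i.i.d. entries

$$r_{ij}=\sqrt s\,\xi_{ij},\qquad \mathbf{Pr}(\xi_{ij}=1)=\mathbf{Pr}(\xi_{ij}=-1)=\frac1{2s},\qquad \mathbf{Pr}(\xi_{ij}=0)=1-\frac1s. \tag{1}$$

Achlioptas (2003) introduced the cases $s=1$ and $s=3$. Li, Hastie and Church (2006) made two further proposals. One is to take $s$ as large as $\sqrt D$, which they justify by moment assumptions on the data. The other is to replace the usual estimator by a maximum likelihood estimator that uses the margins.

Their likelihood is the normal one. For severely heavy-tailed data, where the normal approximation breaks down, they advise returning to $s\le3$. Yet such data leave a distinctive trace in the distribution of a very sparse projection, and an estimator could try to exploit it. This suggests our question:

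*How many very sparse projections does the best estimator need?*

### 1.1 Our Improvements

We answer the question up to constant factors. On arbitrary data, the sample size of the usual estimator can be reduced by a factor of order $\min\{1/\epsilon,(s\log s)^{1/3}\}$. No estimator based on $v_1,v_2,m_1,m_2$ does better.

Here is the reason for the cube root. Suppose $d=1$, and call $a_i=\sqrt s\,|u(i)|$ the *height* of coordinate $i$. A large height enters about $k/s$ of the projections. The usual estimator suffers because this number fluctuates. But if a group of heights is isolated from the others, we can estimate how many coordinates it contains and round the answer, which removes the fluctuation.

Each height is observed with noise of order one from the other coordinates. Rounding therefore fails where the heights are crowded at about unit spacing. Since $\sum a_i^2=s$, the crowded region has length at most about $s^{1/3}$. Each unit of its length costs $1/\sqrt k$ in error.

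### 1.2 More Related Work

Several ingredients come from elsewhere. Recovering a jump measure from a compound distribution is known as *decompounding* (Buchmann and Grübel, 2003), and we follow the Fourier approach of Neumann and Reiß (2009) and Nickl and Reiß (2012). Rounding an estimate of an integer parameter goes back to Hammersley (1950). Testing a function against a polynomial with the same signs is a standard device in the study of threshold functions (Gotsman and Linial, 1994). Section 6 borrows the coordinatewise median of Charikar et al. (2004).

### 1.3 Paper Organization

Section 2 recalls earlier bounds and Section 3 states ours. The estimators are constructed in Section 4, and the lower bounds are described in Section 5. Section 6 considers estimators that also read $\mathbf R$. The proofs follow the references.

## 2. Some Known Results On Sparse Random Projections

### 2.1 Moments

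Let $\kappa(u)=\sum_i u(i)^4/\|u\|^4\in(0,1]$. The usual estimator $\|v_1-v_2\|^2$ is unbiased, and Lemma 5 of Li et al. (2006) gives

$$\mathrm{Var}\left(\|v_1-v_2\|^2\right)=\frac{d^2}{k}\big(2+(s-3)\kappa(u)\big), \tag{2}$$

$$\mathrm{Var}\left(v_1^{\mathrm T}v_2\right)=\frac1k\Big(m_1m_2+(u_1^{\mathrm T}u_2)^2+(s-3)\sum_iu_1(i)^2u_2(i)^2\Big). \tag{3}$$

If $\kappa(u)\le\kappa$, Chebyshev's inequality and a median over independent blocks show that

$$k=O\left((1+s\kappa)\,\epsilon^{-2}\log(1/\delta)\right) \tag{4}$$

projections suffice. We know of no earlier bound for the matrix (1) that improves the order of (4) using only the projected data and the margins.

### 2.2 The JL-embedding Bounds

For $s=1$ and $s=3$, the Johnson–Lindenstrauss (JL) bound holds for all data (Achlioptas, 2003). For larger $s$, it holds when the data are sufficiently spread out (Matoušek, 2008; Garivier and Pilliat, 2025).

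Garivier and Pilliat also prove a converse. If $u$ has $t\le s/240$ nonzero entries of equal magnitude and $k\le s/(2t\epsilon^2)$, then the usual estimator fails with probability at least $1/20$. This converse concerns that one estimator.

Another remedy is to change the matrix, for example by fixing the number of nonzeros per coordinate (Kane and Nelson, 2014). We keep the matrix (1).

## 3. Summary Of Our Contributions

Throughout, $s\ge3$, $0<\kappa\le1$, $0<\epsilon\le1/4$ and $0<\delta\le1/10$. We call an estimator $\hat d$ *valid in dimension $D$* if

$$\mathbf{Pr}\big(|\hat d-d|>\epsilon d\big)\le\delta\quad\text{for all distinct }u_1,u_2\in\mathbb R^D\text{ with }\kappa(u_1-u_2)\le\kappa.$$

### 3.1 The Optimal Sample Size

Define

$$\kappa_*=\min\left\{\kappa,\ \epsilon+(s\log s)^{-1/3}\right\},\qquad K=\frac{1+s\kappa_*}{\epsilon^2}\log\frac1\delta,\qquad L=k+s+\frac1\kappa+\frac1\epsilon .$$

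**Theorem 1** *There are absolute constants $c,C>0$, and for every $B>0$ a constant $C_B$, with the following properties.*

*(a) If $\epsilon\ge s^{-B}$ and $k\ge C_BK$, some estimator based on $v_1-v_2$ alone is valid in every dimension.*

*(b) If $k\le cK$ and $D\ge C\delta^{-1}L\log L$, no estimator based on $v_1,v_2,m_1,m_2$ is valid in dimension $D$.*

*(c) If $k\le cK$ and $\log D\ge C\big(k/s+\log(L/\delta)\big)\log(L/\delta)$, no estimator based on $v_1,v_2,m_1,m_2$ and $\mathbf R$ is valid in dimension $D$.*

Thus (4) becomes optimal once $\kappa$ is capped at $\epsilon+(s\log s)^{-1/3}$. By part (c), $K$ is also the optimal order among all estimators that read $\mathbf R$, if the guarantee is required to be independent of $D$, as the JL bound is.

### 3.2 Arbitrary Data

Taking $\kappa=1$ removes every assumption on the data and gives the formula in the abstract. For $n\ge4$ points, the choice $\delta=n^{-3}$ covers all pairwise distances simultaneously.

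Consider the recommended sparsity $s=\sqrt D$, with $\delta$ fixed. Parts (a) and (b) both apply whenever $K$ is below a small multiple of $D/\log D$. For example, at $\epsilon=D^{-1/4}$ the usual estimator needs $k\asymp D$ when $u$ has one nonzero entry, so it gives no reduction in order. The optimal sample size is $k\asymp D^{5/6}/(\log D)^{1/3}$.

## 4. Estimators That Count The Large Coordinates

The variables $X_j=\sqrt k\,(v_{1,j}-v_{2,j})$ are i.i.d. copies of $X=\sum_ia_i\xi_i$.

In this section we assume $d\le1$, so that $\sum a_i^2\le s$. A pilot estimate will arrange this. We fix $\beta\ge1$ and assume that $s\le k\le s^\beta$ and that $s$ is sufficiently large in terms of $\beta$. The notation $\lesssim$ hides constants that depend only on $\beta$.

### 4.1 The Counting Function

Let $J=\lceil\beta\rceil$, $\tau=5J^J$ and $Z\sim N(0,1)$. Define the counting function of the heights and its smoothed version by

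$$N_a(x)=\mathrm{sign}(x)\,\#\{i:a_i>|x|\},\qquad G_a(y)=\mathrm E\,N_a(y+\tau Z).$$

Both are odd, and $\int yG_a(y)\,dy=\int xN_a(x)\,dx=\sum a_i^2$. Hence

$$d=\frac2s\int_0^\infty y\,G_a(y)\,dy. \tag{5}$$

For an even function $f$ with $f(0)=0$, put

$$S_\sigma f(y)=\frac1\pi\int_{\mathbb R}f(t)\,e^{-\sigma^2t^2/2}\,\frac{\sin ty}{t}\,dt.$$

Fourier inversion gives $G_a=S_\tau\Psi$, where $\Psi(t)=\sum_i(1-\cos a_it)$.

### 4.2 A Basic Estimator Of The Counting Function

The characteristic function of $X$ is

$$\varphi(t)=\prod_i\left(1-\frac{1-\cos a_it}{s}\right)\ge e^{-t^2}.$$

The inequality uses $1-x\ge e^{-2x}$ on $[0,2/3]$.

Let $\rho\in[1/(2s),1/s]$ solve $2\rho/(1+\rho)^2=1/s$. Each factor of $\varphi$ has the form $|1+\rho e^{\mathrm i a_it}|^2/(1+\rho)^2$. Expanding the logarithm gives

$$\psi:=\log\varphi=-2\rho\,(I+\mathcal D)\Psi,\qquad \mathcal Df(t)=\sum_{j\ge2}\frac{(-\rho)^{j-1}}{j}f(jt). \tag{6}$$

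Let $\mathcal D_J$ be the part of this sum with $j\le J$. Then $\mathcal M=\sum_{l=0}^{J-1}(-\mathcal D_J)^l$ is an approximate inverse of $I+\mathcal D$.

Let $\mathrm{Log}\,x$ equal $\log x$ for $x\ge1$ and $x-1$ for $x<1$. Our estimator of $G_a$ is defined by

$$\hat\varphi(t)=\frac1k\sum_j\cos tX_j,\qquad \hat\psi(t)=\mathrm{Log}\big(e^{t^2}\hat\varphi(t)\big)-t^2,\qquad \hat G=-\frac1{2\rho}S_\tau\mathcal M\hat\psi .$$

To measure the error in its derivatives, we use the seminorms

$$W_\nu[G](y)=\Big(\sum_{j=1}^{\nu}\frac{\tau^{2j}}{j!}\,G^{(j)}(y)^2\Big)^{1/2}.$$

The next lemma is proved in Appendix A.

**Lemma 2** *Let $\Delta=C_0s/\sqrt k$, where $C_0\ge1$ is a sufficiently large constant depending on $\beta$. With probability at least $0.9$, for every $\nu$,*

$$\sup_y\big|y\,(\hat G-G_a)(y)\big|\le\Delta,\qquad \int y^2\,W_\nu[\hat G-G_a](y)^2\,dy\le2^\nu\Delta^2. \tag{7}$$

**Remark** Substituting $\hat G$ into (5), over a range of length about $\sqrt s$, gives an error bound of order $\sqrt{s/k}$. This matches the worst case of (2). The improvement comes from the next step.

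### 4.3 A Rounding Estimator

For $y>0$, let $\tilde G(y)$ be the integer nearest to $\hat G(y)$ if that integer is within $2\Delta/y$ of it. Otherwise let $\tilde G(y)=\hat G(y)$. Define

$$\hat d_{R}=\frac2s\int_0^{2\sqrt s}y\,\tilde G(y)\,dy .$$

**Lemma 3** *If (7) holds, then*

$$|\hat d_R-d|\lesssim\frac sk+\frac{s^{1/3}(\log s)^{1/6}}{\sqrt k}.$$

The proof is in Appendix C. For arbitrary data, this explicit estimator already attains the optimal sample size up to a factor $(\log s)^{2/3}$.

### 4.4 A Fitting Estimator

Rounding helps in windows that contain no height. To reach the optimal order, we must also gain in windows that contain a few. The following lemma, proved in Appendix B, allows this.

**Lemma 4** *Let $a,b$ be finite nonnegative vectors with $\sum a_i^2\le s$ and $\sum b_i^2\le s$, and let $G=G_a-G_b$. Suppose that $\ell\ge1$, $y\ge1+\tau\ell$ and $|G(y)|\le1/2$. If $[y-\tau\ell,y+\tau\ell]$ contains at most $\nu$ entries of $a$ and $b$ together, then*

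$$|G(y)|\lesssim3^\nu\left(W_\nu[G](y)+(\nu+1)\,s\,e^{-\ell^2/4}\right).$$

In such a window, the derivatives of $G$ control its value. This is useful because (7) bounds the derivatives in total over all windows.

Now fix $\nu=\lfloor(\log s)/40\rfloor$. Choose any finite nonnegative vector $b$ with $\sum b_i^2\le s$ such that (7) holds for this $\nu$ with $G_b$ in place of $G_a$. Set $\hat d_F=\sum b_i^2/s$, or $\hat d_F=0$ if there is no such vector.

**Lemma 5** *If (7) holds, then*

$$|\hat d_F-d|\lesssim\frac sk+\frac{s^{1/3}}{(\log s)^{1/6}\sqrt k}.$$

Appendix C proves this lemma and deduces Theorem 1(a).

## 5. Lower Bounds With Known Marginal Norms

There are three obstacles to better estimation.

- For flat data, one must estimate the variance of a normal distribution.
- For data with many equal entries, one must count those entries.
- A chain of heights with spacing at most $1/\sqrt{\log s}$ looks like a continuum. A smooth deformation of the chain changes $d$ but is hard to detect.

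For two distributions, let $\mathrm{aff}(P,P')=\int\sqrt{dP\,dP'}$ denote their affinity. Appendix D combines the three examples into the following lemma.

**Lemma 6** *For some $D_0\le C\delta^{-1}L\log L$, there are random vectors $U,U'\in\mathbb R^{D_0}$, independent of $\mathbf R$, with these properties.*

1. *Their norms are not random, and $\|U'\|^2\ge(1+4\epsilon)\|U\|^2>0$.*
2. *Each satisfies $\kappa(\cdot)\le\kappa$ with probability at least $1-\delta/10$.*
3. *The laws of $\mathbf R^{\mathrm T}U$ and $\mathbf R^{\mathrm T}U'$ are within total variation $\delta/10$ of laws $Q$ and $Q'$ such that*
$$\mathrm{aff}(Q,Q')\ge\exp\left(-\frac{Ck\epsilon^2}{1+s\kappa_*}\right).$$

To keep the margins fixed, we take independent $U,U'$ and compare

$$H_0:\ u_1=(U,U'),\ u_2=(U,-U'),\qquad\quad H_1:\ u_1=(U',U),\ u_2=(U',-U). \tag{8}$$

The margins agree under the two hypotheses, while the distances differ. Appendix E deduces Theorem 1(b) and (c).

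## 6. Estimators That Read The Projection Matrix

Theorem 1(c) needs $\log D$ to exceed $k/s$, up to logarithmic factors. A condition of this kind is necessary, because in lower dimensions $\mathbf R$ reveals which coordinates are large. Appendix F proves the following statement by standard sketching arguments.

**Lemma 7** *If $k\ge C\big(\epsilon^{-2}+s\log(2D)\big)\log(1/\delta)$, some estimator based on $v_1-v_2$ and $\mathbf R$ is valid in dimension $D$ with $\kappa=1$.*

This estimator returns to all $D$ original coordinates for each pair of points. The estimators of Section 4, like those of Li et al. (2006), work only with the reduced data.

## 7. Conclusion

The variance formula (2) describes the true cost of sparsity exactly when $\kappa$ is at most of order $\epsilon+(s\log s)^{-1/3}$. For heavier tails, the additional loss belongs to the estimator and can be removed by counting. Knowing the margins does not change the worst-case order.

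Our upper bound assumes $\epsilon\ge s^{-B}$, and we do not determine the optimal order for smaller $\epsilon$. The constants have not been optimized for practical use. The rounding estimator is explicit, but we make no claim about the running time of the fitting estimator.

## Appendix A. Proof of Lemma 2

**Sampling errors.** Define

$$F(x)=\mathrm{sign}(x)\Big(\mathbf{Pr}(|X|>|x|)-\frac1k\#\{j:|X_j|>|x|\}\Big).$$

Then $\int F(x)\sin(tx)\,dx=2(\hat\varphi(t)-\varphi(t))/t$.

Order the sample so that $|X_j|$ increases. For $x\ge0$, the sequence $\frac{1+x}{1+|X_j|}1\{|X_j|>x\}$, followed by a zero, has total variation at most 2. Symmetrization with random signs $\sigma_j$, summation by parts and Doob's inequality give

$$\mathrm E\sup_x(1+|x|)|F(x)|\le\frac4k\,\mathrm E\max_l\Big|\sum_{j\le l}\sigma_j(1+|X_j|)\Big|\le\frac{16}{\sqrt k}.$$

Also $\mathrm E(\hat\varphi'(t)-\varphi'(t))^2\le \mathrm EX^2/k\le1/k$. By Markov's inequality, the following hold with probability at least $0.9$, where $\lambda=C/\sqrt k$:

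$$|F(x)|\le\frac{\lambda}{1+|x|}\ \text{ for all }x,\qquad \int(\hat\varphi'-\varphi')^2e^{-t^2}dt\le\lambda^2,\qquad \frac1k\sum_j|X_j|\le30. \tag{9}$$

Assume (9). The Cauchy–Schwarz inequality gives $|\hat\varphi(t)-\varphi(t)|\le\lambda e^{t^2}$.

**The logarithm.** Since $e^{t^2}\varphi\ge1$, we have $\hat\psi-\psi=(\hat\varphi-\varphi)\Lambda$, where

$$\Lambda(t)=e^{t^2}\int_0^1\mathrm{Log}'\Big(e^{t^2}\big(\theta\hat\varphi(t)+(1-\theta)\varphi(t)\big)\Big)\,d\theta .$$

The function $\mathrm{Log}'$ is bounded by 1 and is 1-Lipschitz, and $|\varphi'|,|\hat\varphi'|\le30$. Hence $|\Lambda|\le e^{t^2}$ and $|\Lambda'|\lesssim e^{3t^2}$ almost everywhere.

Write $f=\hat\psi-\psi$. Then $|f|\le\lambda e^{2t^2}$ and $|f'|\lesssim e^{t^2}|\hat\varphi'-\varphi'|+\lambda e^{4t^2}$. For $5\le\sigma\le\tau$, it follows that

$$\int(f^2+f'^2)\,e^{-\sigma^2t^2/2}\,dt\lesssim\lambda^2. \tag{10}$$

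Moreover, $S_\sigma f=F*\chi$, where $\chi$ has Fourier transform $\Lambda(t)e^{-\sigma^2t^2/2}$. Plancherel's identity gives $\|(1+|x|)\chi\|_2\lesssim1$, and hence $\|\chi\|_1\lesssim1$. Therefore

$$|y\,S_\sigma f(y)|\le\|xF\|_\infty\|\chi\|_1+\|F\|_2\|x\chi\|_2\lesssim\lambda. \tag{11}$$

**The approximate inverse.** Give an operator $g\mapsto\sum_mc_m\,g(m\,\cdot)$ the submultiplicative norm $\sum_m|c_m|m^2$. Then $\|\mathcal D_J\|\lesssim\rho$, $\|\mathcal M\|\lesssim1$ and $\|\mathcal D-\mathcal D_J\|\lesssim\rho^J$. Thus

$$\mathcal M(I+\mathcal D)-I=-(-\mathcal D_J)^J+\mathcal M(\mathcal D-\mathcal D_J)$$

has norm $\lesssim\rho^J\le1/k$. Let $f_0$ be the image of $\Psi$ under this operator. Since $|\Psi''|\le s$, we have $f_0(0)=f_0'(0)=0$ and $|f_0''|\lesssim s/k$. By (6),

$$\hat G-G_a=S_\tau f_1,\qquad f_1=f_0-\frac{\mathcal Mf}{2\rho}.$$

One integration by parts gives $|yS_\tau f_0(y)|\lesssim s/k$. The operator $\mathcal M$ involves only dilations $m\le J^J=\tau/5$, and

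$$S_\tau[f(m\,\cdot)](y)=S_{\tau/m}f(y/m).$$

Since $1/(2\rho)\le s$, the first inequality in (7) follows from (11). In the same way, (10) gives

$$\int(f_1^2+f_1'^2)\,e^{-\tau^2t^2/2}\,dt\lesssim s^2/k. \tag{12}$$

**The derivatives.** For $j\ge1$, let $h_j(x)=x^{j-1}e^{-x^2/2}/\sqrt{j!}$. Up to a constant of modulus one, the Fourier transform of $\tau^j(S_\tau f_1)^{(j)}/\sqrt{j!}$ is $2\tau f_1(t)h_j(\tau t)$.

The inequality $\sum_{j\le\nu}x^{2j}/j!\le2^\nu e^{x^2/2}$ implies

$$\sum_{j=1}^\nu\big(h_j(x)^2+h_j'(x)^2\big)\lesssim2^\nu e^{-x^2/2}.$$

Multiplication by $y$ corresponds to differentiation in $t$. Plancherel's identity and (12) now give the second inequality in (7).

## Appendix B. Proof of Lemma 4

Let $g=N_a-N_b$. This function is odd and integer-valued. It satisfies $|g(x)|\le s$ for $|x|\ge1$, and $\int|xg(x)|\,dx\le2s$.

Let $\gamma$ be the standard normal density, and let $\mathrm{He}_j$ be the Hermite polynomials, with $\mathrm E\,\mathrm{He}_j(Z)^2=j!$. Consider any polynomial $q$ of degree at most $\nu$ with $\mathrm Eq(Z)^2=1$. We need two facts about it.

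First, Gaussian hypercontractivity (Nelson, 1973) gives $\mathrm Eq(Z)^4\le9^\nu$. By Hölder's inequality,

$$\mathrm E|q(Z)|\ge3^{-\nu}. \tag{13}$$

Second, Cramér's inequality states that $|\mathrm{He}_j(z)|\le1.09\sqrt{j!}\,e^{z^2/4}$ (Abramowitz and Stegun, 1964, Section 22.14). Since $(\mathrm{He}_j\gamma)'=-\mathrm{He}_{j+1}\gamma$, it yields $|q\gamma|+|(q\gamma)'|\lesssim(\nu+1)e^{-z^2/4}$. Consequently, for $\ell\ge1$, $y\ge1+\tau\ell$ and any constant $|c|\le s$,

$$\Big|\mathrm E\big[q(Z)(g(y+\tau Z)-c);|Z|>\ell\big]\Big|+\mathrm E\big[|q(Z)|;|Z|>\ell\big]\lesssim(\nu+1)\,s\,e^{-\ell^2/4}. \tag{14}$$

Only the contribution of $g$ on $(-1,1)$ needs comment. There we use that $g$ is odd, subtract the value at $x=0$ of $(q\gamma)((x-y)/\tau)$, and apply the bounds on $(q\gamma)'$ and $\int|xg|$.

Now take $c=G(y)$, which we may assume is nonzero. Because $g$ is integer-valued and $|c|\le1/2$, we have $|g-c|\ge|c|$ everywhere. The function $g(y+\tau z)-c$ changes sign at most $\nu$ times on $[-\ell,\ell]$. Choose $q$ to have the same sign on that interval. By (13) and (14),

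$$3^{-\nu}|c|\le \mathrm E\big[q(Z)(g(y+\tau Z)-c)\big]+O\big((\nu+1)se^{-\ell^2/4}\big).$$

The variable $g(y+\tau Z)-c$ has mean zero, and $\mathrm E[g(y+\tau Z)\mathrm{He}_j(Z)]=\tau^jG^{(j)}(y)$. Expanding $q$ in Hermite polynomials shows that the expectation on the right is at most $W_\nu[G](y)$. This proves the lemma.

## Appendix C. Proofs of Lemmas 3 and 5, and of Theorem 1(a)

Put $\ell=4\sqrt{\log k}\asymp\sqrt{\log s}$, so that $e^{-\ell^2/4}=k^{-4}$. We call $[y-\tau\ell,y+\tau\ell]$ the *window* of $y$.

**Large $y$.** No height exceeds $\sqrt s$. Apply (14) with $q=1$, $c=0$ and with $(y-\sqrt s)/\tau$ in place of $\ell$. For $G=G_a$ or $G=G_a-G_b$, this gives

$$\int_{2\sqrt s}^\infty y|G(y)|\,dy\lesssim s^2e^{-s/(4\tau^2)}\lesssim\Delta. \tag{15}$$

**Crowded windows.** Consider a list of heights whose squares sum to at most $2s$, and let $0\le\nu\le\log s$. Put

$$Y_\nu=\left(\frac{s\ell}{\nu+1}\right)^{1/3},$$

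which exceeds $2\tau\ell$ for large $s$. Call $y\in(0,2\sqrt s)$ *good* if $y>\max\{4\Delta,Y_\nu\}$ and its window contains at most $\nu$ heights.

A window with $y>Y_\nu$ contains only heights above $Y_\nu/2$. There are at most $8s/Y_\nu^2$ such heights, and each lies in the window of $y$ for a set of $y$ of length $2\tau\ell$. Hence the points that are not good have measure at most

$$4\Delta+Y_\nu+\frac{16\tau\ell s}{(\nu+1)Y_\nu^2}\lesssim\Delta+Y_\nu. \tag{16}$$

**Proof of Lemma 3.** Use the heights $a$ and $\nu=0$. For every $y>0$, (7) and the definition of $\tilde G$ give $y|\tilde G(y)-G_a(y)|\le3\Delta$.

If $y$ is good, $N_a$ is constant on its window. By (14) with $q=1$ and $c=N_a(y)$,

$$|G_a(y)-N_a(y)|\lesssim sk^{-4}.$$

For large $s$ this is less than $\Delta/y$. Thus $|\hat G(y)-N_a(y)|\le2\Delta/y<1/2$, and so $\tilde G(y)=N_a(y)$. The good points therefore contribute $O(s^2k^{-4})$ to $\int y|\tilde G-G_a|$.

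Combining (5), (15) and (16) gives $s|\hat d_R-d|\lesssim\Delta(\Delta+Y_0)$, which is the claim.

**Proof of Lemma 5.** The vector $a$ is itself admissible, so some $b$ is chosen. Let $G=G_a-G_b$. By the triangle inequality,

$$|yG(y)|\le2\Delta,\qquad\int y^2W_\nu[G](y)^2dy\le4\cdot2^\nu\Delta^2.$$

Define good points using the entries of both $a$ and $b$. At a good point $|G(y)|<1/2$, so Lemma 4 applies. By the Cauchy–Schwarz inequality,

$$\int_{\text{good}}y|G(y)|\,dy\lesssim3^\nu\left(s^{1/4}2^{\nu/2}\Delta+(\nu+1)s^2k^{-4}\right)\lesssim s^{0.3}\Delta,$$

since $(3\sqrt2)^\nu\le s^{0.04}$. Here $Y_\nu\asymp s^{1/3}(\log s)^{-1/6}$, which dominates $s^{0.3}$. Thus (5), (15) and (16) give $s|\hat d_F-d|\lesssim\Delta(\Delta+Y_\nu)$, as claimed.

**Proof of Theorem 1(a).** If $\kappa_*=\kappa$, or if $s$ is bounded in terms of $B$, use (4).

Otherwise, compute the usual estimate $d_0$ from $400s$ projections. By (2), $d/2\le d_0\le3d/2$ with probability at least $0.99$. Dividing the remaining projections by $\sqrt{2d_0}$ reduces the problem to $1/3\le d\le1$.

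Take $\beta=2B+2$, and apply $\hat d_F$ to

$$k_0=\left\lceil C'\left(\frac s\epsilon+\frac{s^{2/3}}{(\log s)^{1/3}\epsilon^2}\right)\right\rceil=\left\lceil\frac{C's\kappa_*}{\epsilon^2}\right\rceil$$

further projections, with $C'$ large in terms of $\beta$. For large $s$ we have $s\le k_0\le s^\beta$. Lemmas 2 and 5 show that the relative error is at most $\epsilon$ with overall probability at least $0.89$. The median of $O(\log(1/\delta))$ independent repetitions is valid.

## Appendix D. Proof of Lemma 6

In Appendices D to F, all constants are absolute. Write $H^2=1-\mathrm{aff}$ for the squared Hellinger distance. Recall that $H$ is a metric, $H^2$ is jointly convex, and a common randomized map cannot increase $H$.

We give three constructions. In each, $Q$ and $Q'$ are images of $P^{\otimes k}$ and $P'^{\otimes k}$ under a common randomized map, for certain distributions $P,P'$ on the line. With $\kappa_1=\min\{\kappa,\epsilon\}$ and $\kappa_2=\min\{\kappa,(s\log s)^{-1/3}\}$, they satisfy respectively

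$$H^2(P,P')\lesssim\epsilon^2,\qquad H^2(P,P')\lesssim\frac{\epsilon^2}{s\kappa_1},\qquad H^2(P,P')\lesssim\frac{\epsilon^2}{s\kappa_2}.$$

The first also has $H^2\le1/2$. Since $\kappa_*\le\kappa_1+\kappa_2$ and $\mathrm{aff}(Q,Q')\ge(1-H^2(P,P'))^k$, the construction with the smallest $H$ proves the lemma.

**A source of normal noise.** Let $\omega$ be uniform on the unit sphere of $\mathbb R^{D_1}$, where $D_1=\lceil C_1\delta^{-1}L\log L\rceil$. Let $\mathbf R_1$ be the corresponding rows of $\mathbf R$, and put $\Sigma=\mathbf R_1^{\mathrm T}\mathbf R_1/D_1$. For large $C_1$, the following three statements hold.

- We have $\kappa(\omega)\le\kappa$ with probability at least $1-\delta/10$. This follows from $\mathrm E\kappa(\omega)=3/(D_1+2)$.

- Given $\mathbf R_1$, the law of $\mathbf R_1^{\mathrm T}\omega$ is within total variation $\delta/20$ of $N(0,\Sigma)$. This follows from rotation invariance and the theorem of Diaconis and Freedman (1987): the first $k$ coordinates of $\sqrt{D_1}\,\omega$ are within $2(k+3)/(D_1-k-3)$ of independent standard normals.

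- We have $\Sigma\succeq I/2$ with probability at least $1-\delta/20$. Indeed, a row $r$ has $\mathrm E\|r\|^4\le k(k+s)$. By symmetry, $\mathrm E[rr^{\mathrm T};\|r\|^2\le4(k+s)]$ is a multiple of $I$, and that multiple is at least $3/4$. The matrix Chernoff bound (Tropp, 2012) says that a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $M$ and with total mean $\mu I$, has an eigenvalue below $2\mu/3$ with probability at most $ke^{-\mu/(18M)}$. Apply it to the truncated rows.

**Flat vectors.** Take $U=\omega$ and $U'=(1+2\epsilon)\omega$. Let $P=N(0,1)$ and $P'=N(0,(1+2\epsilon)^2)$. The common map is multiplication by $\Sigma^{1/2}$. The affinity of $N(0,1)$ and $N(0,\sigma^2)$ is $\sqrt{2\sigma/(1+\sigma^2)}$, which gives the first bound.

**Equal entries.** Let $U$ and $U'$ have $t=\lceil1/\kappa_1\rceil$ and $t+\lceil4\epsilon t\rceil$ entries equal to one, with all other entries zero. A projection is a fixed randomized function of the number of these entries that it selects.

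The likelihood ratio of $\mathrm{Bin}(l-1,1/s)$ to $\mathrm{Bin}(l,1/s)$ at $j$ is $(l-j)/(l(1-1/s))$. Their chi-squared divergence, which bounds $H^2$, is therefore $1/(l(s-1))$. The triangle inequality over at most $5\epsilon t$ steps gives $H^2(P,P')\lesssim\epsilon^2t/s$. This is the second bound.

**A chain of heights.** Put

$$m=\lceil1/\kappa_2\rceil,\qquad A=\sqrt{s/m},\qquad w=A/m\le(\log s)^{-1/2}\le1 .$$

We may assume $A\ge1$, since otherwise the flat construction already gives the third bound. We may also assume that $\epsilon$ is below a small absolute constant, since otherwise the equal entries give it.

For $0\le\theta\le1/4$, define

$$\zeta(z)=\frac A\pi\sin\frac{\pi z}A,\qquad T_\theta(z)=z+\theta\zeta(z),\qquad a_i=w\left(i-\tfrac12\right),\quad1\le i\le m .$$

The map $T_\theta$ is odd, fixes $\pm A$, and has derivative between $3/4$ and $5/4$. Let

$$U_\theta=\Big(\frac{T_\theta(a_1)}{\sqrt s},\dots,\frac{T_\theta(a_m)}{\sqrt s},\ \sqrt2\,\omega\Big).$$

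Since $mA^2=s$, we have $2\le\|U_\theta\|^2\le3$ and

$$\|U_\theta\|^2-\|U_0\|^2\ge\frac{2\theta}s\sum_ia_i\zeta(a_i)\gtrsim\theta .$$

Thus $U=U_0$ and $U'=U_\theta$ have property 1 for a suitable $\theta\asymp\epsilon$. If $\kappa(\omega)\le\kappa$, then $\kappa(U_\theta)\le(1/m+4\kappa(\omega))/4$. Enlarging $C_1$ so that $\kappa(\omega)\le\kappa/2$ with probability at least $1-\delta/10$ gives property 2.

Let $P_\theta$ be the law of $Z+\sum_iT_\theta(a_i)\xi_i$, and take $P=P_0$ and $P'=P_\theta$. The common map adds $N(0,2\Sigma-I)$ noise when $\Sigma\succeq I/2$, and is arbitrary otherwise.

Given that exactly one $\xi_i$ is nonzero, $P_\theta$ has density

$$f_\theta(x)=\frac1{2m}\sum_{z\in\Gamma,\ |z|<A}\gamma(x-T_\theta(z)),\qquad\Gamma=w\left(\mathbb Z+\tfrac12\right).$$

We claim that its Fisher information is bounded:

$$\int\frac{(\partial_\theta f_\theta)^2}{f_\theta}\,dx\lesssim1\qquad(0\le\theta\le1/4). \tag{17}$$

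Granting this, $H^2(f_0,f_\theta)\lesssim\theta^2$. When no $\xi_i$ is nonzero, the two conditional laws agree. When at least two are nonzero, condition on all the $\xi_i$ and use $H^2(N(x,1),N(x',1))\le(x-x')^2$. Joint convexity gives

$$H^2(P_0,P_\theta)\lesssim\frac ms\theta^2+\theta^2\,\mathrm E\Big[\Big(\sum_i\zeta(a_i)\xi_i\Big)^2;\ \sum_i|\xi_i|\ge2\Big]\le\frac ms\theta^2+\theta^2\,\frac{mA^2}{s}\cdot\frac ms .$$

The cross terms vanish because the signs are symmetric. The right side equals $2m\theta^2/s$, which is the third bound.

*Proof of (17).* Fix $x$, and let $\Phi(z)=\zeta(z)\gamma'(x-T_\theta(z))$. Integration by parts gives

$$\int\Phi(z)\,dz=\int\Big(\frac{\zeta}{T_\theta'}\Big)'(z)\,\gamma(x-T_\theta(z))\,dz=O(1),$$

because $|\zeta'|\le1$ and $|\zeta\zeta''|\le1$.

The function $\Phi$ is entire. Let $h=\min\{1/w,A/4\}$. On the strip $|\mathrm{Im}\,z|\le h$ we have $|\zeta|\le A$ and $|\zeta'|\le2$. Hence $|\mathrm{Im}\,T_\theta|\le3h/2$ and $\mathrm{Re}\,T_\theta'\ge1/2$ there. The integral of $|\Phi|$ along either edge of the strip is therefore $\lesssim A(1+h)e^{9h^2/8}$.

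Shifting the contour bounds the Fourier transform of $\Phi$ at $2\pi j/w$ by this quantity times $e^{-2\pi|j|h/w}$. Since $h/w\ge\max\{h^2,1/4\}$, Poisson summation gives

$$\Big|w\sum_{z\in\Gamma}\Phi(z)-\int\Phi\Big|\lesssim A(1+h)e^{-5h^2}\lesssim1 .$$

The last step holds because either $h=A/4$, or $h^2\ge\log s$ and $A\le\sqrt s$.

Suppose $|x|\le A$. For $|z|>A$ we have $|\zeta(z)|\le|z|-A$ and $|x-T_\theta(z)|\ge\frac34(|z|-A)$. These points contribute $O(1)$ to $w\sum_\Gamma\Phi$. It follows that $|\partial_\theta f_\theta(x)|\lesssim1/(mw)=1/A$. At least a constant multiple of $1/w$ of the centers of $f_\theta$ lie within distance 2 of $x$, so $f_\theta(x)\gtrsim1/A$. The range $|x|\le A$ thus contributes $O(1)$ to (17).

For $|x|>A$, the Cauchy–Schwarz inequality gives

$$\frac{(\partial_\theta f_\theta(x))^2}{f_\theta(x)}\le\frac1{2m}\sum_{z\in\Gamma,\ |z|<A}\zeta(z)^2\,(x-T_\theta(z))^2\,\gamma(x-T_\theta(z)).$$

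Here $|\zeta(z)|\le A-|z|$ and $|x-T_\theta(z)|\ge\frac34(A-|z|)$. The integral over $|x|>A$ is therefore

$$\lesssim\frac1m\sum_{z\in\Gamma,\ |z|<A}(A-|z|)^2e^{-(A-|z|)^2/8}\lesssim\frac1{mw}\le1 .$$

This proves (17) and the lemma.

## Appendix E. Proofs of Theorem 1(b) and (c)

**Part (b).** Use the hypotheses (8), padded with zeros. The value of $d$ is $4\|U'\|^2$ under $H_0$ and $4\|U\|^2$ under $H_1$. Since $1+4\epsilon>(1+\epsilon)/(1-\epsilon)$, a valid estimator yields a test whose error under each hypothesis is at most $\delta+\delta/10$.

The margins are the same constants under both hypotheses. The pair $\frac{\sqrt k}2(v_1+v_2,\ v_1-v_2)$ is within total variation $\delta/5$ of $Q\otimes Q'$ under $H_0$, and of $Q'\otimes Q$ under $H_1$. Hence these two product laws can be tested with both errors at most $2\delta$.

For any test between two laws, the sum of the errors is at least half their squared affinity. Therefore

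$$4\delta\ge\frac12\,\mathrm{aff}(Q,Q')^4\ge\frac12\exp\left(-\frac{4Ck\epsilon^2}{1+s\kappa_*}\right).$$

As $\delta\le1/10$, this forces $k\gtrsim K$.

**Part (c).** Place the $2D_0$ coordinates in (8) at independent uniform positions in $\{1,\dots,D\}$. Two positions coincide with probability at most $2D_0^2/D$, and we count this event as an error.

Let $\pi$ be the law of a row of $\mathbf R$, and let $\hat\pi$ be the empirical law of its $D$ rows. Given $\mathbf R$, the selected rows are i.i.d. from $\hat\pi$. Put

$$l=\left\lceil\frac{6k}s+\log_2\frac{20D_0}\delta\right\rceil.$$

By the Chernoff bound, a row has more than $l$ nonzeros with probability at most $2^{-l}$. There are at most $(2k+1)^l$ other possible rows. Bounding each of their empirical frequencies by its standard deviation, and applying the Cauchy–Schwarz inequality, gives

$$\mathrm E\,\mathrm{TV}(\hat\pi,\pi)\le2^{-l}+\sqrt{(2k+1)^l/D}.$$

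Under the assumption on $D$, we obtain

$$\frac{2D_0^2}D+2D_0\,\mathrm E\,\mathrm{TV}(\hat\pi,\pi)\le\frac\delta2 .$$

At this additional cost in error, we may replace the selected rows by rows independent of $\mathbf R$. The matrix then serves only to randomize the test. Both errors remain below $2\delta$, and the argument for part (b) applies.

## Appendix F. Proof of Lemma 7

As in Appendix C, a pilot estimate reduces the problem to $1/3\le d\le1$.

Take $Cs\log(2D)$ further projections. Given $r_{ij}\ne0$, the ratio $X_j/r_{ij}$ has mean $u(i)$ and variance at most $1/s$. It is therefore within $2/\sqrt s$ of $u(i)$ with probability at least $3/4$. By the Chernoff and union bounds, with probability at least $0.99$ the median of these ratios is within $2/\sqrt s$ of $u(i)$ for every $i$.

Move each median toward zero by $2/\sqrt s$, stopping at zero, and call the resulting vector $\bar u$. Then

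$$|\bar u(i)|\le|u(i)|,\qquad|u(i)-\bar u(i)|\le\min\{|u(i)|,\ 4/\sqrt s\}.$$

For a new column $r$ of $\mathbf R$, the observable quantity

$$\|\bar u\|^2+(r^{\mathrm T}u)^2-(r^{\mathrm T}\bar u)^2$$

has mean $d$. Applying (3) to $u-\bar u$ and $u+\bar u$ bounds its variance by $8+64$. Average it over $O(\epsilon^{-2})$ new columns, and take the median of $O(\log(1/\delta))$ independent repetitions of the whole procedure. This gives a valid estimator.
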